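\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\hb}{\widehat\beta}
\newcommand{\ob}{\widetilde\beta^{\,o}}
\newcommand{\sos}{\le_{\mathrm{sos}}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf Sharp Fidelity Thresholds for Diffusion-Driven Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Shen and Pan select variables by fitting the lasso to many data sets drawn from a diffusion model and letting the fits vote. Their consistency theorem needs the irrepresentable condition and a generator that reproduces every second moment to within order $1/s$, where $s$ is the sparsity. We extend the theorem so that neither is needed. We then determine how accurate the generator must be in terms of its Kullback--Leibler error $K$, the quantity that score matching controls. If the nonzero standardized coefficients have size at least $\tau$, a polynomial-time reweighted vote recovers the support for $K\le(1-o(1))\tau^2/8$ as $\tau\to0$, whatever the dimension, sparsity and correlation. No method based on the generator alone can do so for $K\ge\tau^2/8$, and the original lasso vote needs $K=O(1/s)$. Above the threshold, real observations are required, and their number grows in discrete steps. For each integer $k\ge1$ and $\tau^{2/k}\ll K\ll\tau^{2/(k+1)}$, the minimax number for well-conditioned designs is $\tau^{-2}+s^{1-1/k}\tau^{-2/k}$ up to a logarithmic factor.
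\end{abstract}

\section{Introduction}

Synthetic data are increasingly analyzed in place of observations that are scarce or confidential. Diffusion models \citep{ho2020,kotelnikov2023} are a leading way to produce them, and their accuracy is well understood in one sense. The score-matching error bounds the Kullback--Leibler divergence $\KL(P\|Q)$ between the target law $P$ and the generated law $Q$ \citep{song2021,benton2024}. Such a bound says nothing about the moments of $Q$ \citep{zhou2026}, on which least squares depends. Regression theory for diffusion samples has relied on stronger conditions; see, for example, \citet{liang2026}.

A related issue arises in transfer learning. Pre-training makes a generator more accurate \citep{shen2023,tian2024}. To assess its value for a given task, one needs to know how many real observations a generator of a given accuracy saves.

The task considered here is variable selection. The lasso recovers the true support essentially only under the irrepresentable condition \citep{zhao2006,wainwright2009}. Truncated and other nonconvex penalties replace this condition by restricted eigenvalues \citep{shen2012,zhang2013,loh2017}. Guarantees are also available for predictors corrupted by a known mechanism \citep{datta2017,loh2017}. The errors of a trained generator, however, have no known form.

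Another way to improve a selector is to aggregate it over perturbed data, as in the Bolasso \citep{bach2008}, stability selection \citep{meinshausen2010} and design jittering \citep{nouraie2026}. \citet{wang2025} draw the perturbed data from a diffusion model. Their main theorem shows that the lasso is sign consistent on each synthetic replicate, and it has three limitations. It assumes the irrepresentable condition, although the method is meant for highly correlated predictors. It needs entrywise moment errors of order $1/s$ with exponential tails, which a Kullback--Leibler bound does not provide. Finally, its error bound for the vote grows linearly with the number $B$ of replicates.

In this paper, we remove these limitations and identify the accuracy that selection requires. Theorem~\ref{thm:main} extends the theorem of \citet{wang2025}. Under restricted eigenvalues it allows moment errors of constant size, and its error bound decreases exponentially in $B$. Theorem~\ref{thm:kl} shows that, once the synthetic rows are reweighted, our fidelity condition follows from $\KL(P\|Q)\le K$ alone. Theorem~\ref{thm:sharp} gives the largest tolerable $K$, including its leading constant. Theorem~\ref{thm:transfer} treats less accurate generators and gives the minimax number of real observations that must supplement them. To our knowledge, neither this threshold nor these sample sizes were known.

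\section{Methodology}

\subsection{Variable Selection}

Consider the model $y=x^T\beta^*+\epsilon$ with $x\in\R^p$. Let $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. Put $d=p+1$ and write an observation as $w=(x^T,y)^T\in\R^d$. Vectors in $\R^p$ are embedded in $\R^d$ by appending a zero, and $a(\beta)=(-\beta^T,1)^T$. For a positive semidefinite $d\times d$ matrix $\Gamma$, let $\|u\|_\Gamma^2=u^T\Gamma u$ and let $\Sigma$ be its leading $p\times p$ block. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

A replicate consists of synthetic rows $w_1,\ldots,w_m$ with weights $\alpha_i\in[0,1]$. It enters the selector only through
\[
\tG=\frac1m\sum_{i=1}^m\alpha_iw_iw_i^T ,
\]
whose leading block is denoted by $\tS$. Thus $\|a(\beta)\|_{\tG}^2$ is a weighted mean squared residual.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Multi-stage selection from synthetic data.}\label{alg:vote}
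\KwIn{A generator; $B$, $m$, $\lambda$, $\theta$.}
\For{$b=1,\ldots,B$}{
Draw a replicate and form $\tG$, with unit weights or those of Algorithm~\ref{alg:filter}. Set $A_0=\emptyset$.\;
\For{$\ell=1,\ldots,\lfloor\log_4p\rfloor+2$}{
Let $\hb^\ell$ minimize $\frac12\|a(\beta)\|^2_{\tG}+\lambda\sum_{j\notin A_{\ell-1}}|\beta_j|$, and set $A_\ell=\{j:|\hb^\ell_j|>\theta\}$.\;}
Let $\hb^{(b)}$ be the last fit.\;}
\Return $\widehat S=\{j:\widehat\Pi_j>1/2\}$, where $\widehat\Pi_j=B^{-1}\sum_bI(\hb_j^{(b)}\ne0)$.
\end{algorithm}

With unit weights, the first stage of Algorithm~\ref{alg:vote} is the synthetic lasso of \citet{wang2025}. The later stages form the truncated $\ell_1$ iteration of \citet{shen2012} and \citet{zhang2013}.

\subsection{Reweighting}

A generator with small Kullback--Leibler error may still emit rare rows that dominate a least-squares fit. Algorithm~\ref{alg:filter} lowers the weights until the sixth moment in every direction is controlled by the second. Call a linear functional $\mathcal L$ on the forms of degree six in $v\in\R^d$ \emph{admissible} if it is nonnegative on squares and $\mathcal L[\|v\|_{\tG}^6]\le1$. Optimizing a linear objective over such functionals is a semidefinite program of size polynomial in $d$.

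\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Reweighting a replicate.}\label{alg:filter}
\KwIn{Rows $w_1,\ldots,w_m$; a level $\Lambda$.}
Set every $\alpha_i=1$ and repeat the following steps, with $\tG$ formed from the current weights.\;
1. Find an admissible $\mathcal L$ for which $V=m^{-1}\sum_i\alpha_ic_i$, where $c_i=\mathcal L[(v^Tw_i)^6]$, is at least half its supremum.\;
2. If $V\le\Lambda$, return the weights.\;
3. Otherwise replace each $\alpha_i$ by $\alpha_i(1-c_i/c_{\max})$, where $c_{\max}=\max\{c_i:\alpha_i>0\}$.\;
\end{algorithm}

Each update sets a positive weight to zero, so there are at most $m$ updates. This is the filter of robust statistics \citep{diakonikolas2019,dk2023}, run with sum-of-squares moment bounds \citep{kothari2018}. It does not use the value of $K$.

\subsection{Knowledge Transfer}

A pre-trained generator may be too inaccurate to determine $S$. Algorithm~\ref{alg:transfer} then uses it as a starting point and a preconditioner, and corrects it with real observations that were not used in training. Each correction multiplies the bias by a factor of order $\sqrt K$. When a fold has fewer than $s$ rows, each correction also inflates the variance. The integer $k$ balances the two effects.

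\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Selection with a generator and real data.}\label{alg:transfer}
\KwIn{$\tG$ from one reweighted replicate; $k^2$ folds of $N$ real observations; a level $\tau$.}
Let $\bar\beta$ minimize $\|a(\beta)\|_{\tG}$, and set $T_0=\{j:|\bar\beta_j|>\tau/2\}$.\;
\For{$i=1,\ldots,k$}{
Put $T=T_{i-1}$. Let $b_0$ equal $\bar\beta$ on $T$ and zero elsewhere.\;
Let $H_1=\cdots=H_{k-1}$ be $\tS_{T,T}^{-1}$ padded with zeros, and let $H_k=\tS^{-1}$.\;
\For{$l=1,\ldots,k$}{Take an unused fold $(X_l,Y_l)$ and set $b_l=b_{l-1}+N^{-1}H_lX_l^T(Y_l-X_lb_{l-1})$.\;}
Set $T_i=\{j:|(b_k)_j|>\tau/2\}$.\;}
\Return $T_k$.
\end{algorithm}

\subsection{Theoretical Guarantees}

We compare $\tG$ with a positive semidefinite reference matrix $\Gamma$. This may be a population covariance, the Gram matrix of the real data, or $\tG$ itself. The first assumption offers an alternative to the irrepresentable condition.

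\begin{assumption}[Design]\label{as:design}
The reference matrix satisfies
\[
\max_j\Sigma_{jj}\le M^2,\quad \Sigma_{S,S}\succeq\mu I,\quad \|\Sigma_{S,S}^{-1}\|_\infty\le\phi,\quad \|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le\chi,
\]
with $\mu>0$, together with one of the following conditions, fixed in advance.
\begin{enumerate}
\item[(I)] $\chi\le1-\gamma$ for some $\gamma\in(0,1]$.
\item[(R)] $h^T\Sigma h\ge\mu\|h\|_2^2$ whenever $\|h_{T^c}\|_1\le2\|h_T\|_1$ for some $T\supseteq S$ with $|T|\le2s$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Fidelity]\label{as:fid}
Fix $\delta\in[0,1/2]$ and $\eta,\omega\ge0$. Call a replicate \emph{faithful} if some reference matrix $\Gamma$, which may depend on the replicate, satisfies Assumption~\ref{as:design} and
\begin{equation}\label{eq:fid}
(1-\delta)\Gamma\preceq\tG\preceq(1+\delta)\Gamma,\qquad
\max_{j\le p}|e_j^T\Gamma a(\beta^*)|\le\eta,\qquad
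\delta\|a(\beta^*)\|_\Gamma\le\omega .
\end{equation}
Given the training data $\mathcal D$, the replicates are independent, and each is faithful with probability at least $1-q$. The number $q$ may depend on $\mathcal D$.
\end{assumption}

\begin{theorem}[Selection Consistency]\label{thm:main}
Suppose Assumption~\ref{as:fid} holds. Put $r=\phi\eta+2\omega/\sqrt\mu$ and $\lambda_0=(1+\chi)\eta+4M\omega$. In case (I), assume $\delta\le\gamma\sqrt{\mu/s}/(4M)$, and take $\lambda>2\lambda_0/\gamma$ and $\kappa=\phi+1/\mu$. In case (R), take $\lambda>2\lambda_0$ and $\kappa=4/\mu$. Run Algorithm~\ref{alg:vote} with $\theta=\kappa\lambda$.
\begin{enumerate}
\item[(a)] In case (I), on every faithful replicate the lasso $\hb^1$ is unique, is supported in $S$, and satisfies $\|\hb^1-\beta^*\|_\infty<r+\kappa\lambda$.
\item[(b)] In both cases, if $\beta_{\min}\ge r+2\kappa\lambda$, then on every faithful replicate $\hb^{(b)}$ is the least-squares fit on $S$, has the signs of $\beta^*$, and satisfies $\|\hb^{(b)}-\beta^*\|_\infty\le r$.
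\item[(c)] Under the condition of (b),
\[
\PP(\widehat S\ne S\mid\mathcal D)\le\min\bigl\{2q,\ \exp\bigl(-2B(1/2-q)_+^2\bigr)\bigr\}.
\]
In case (I), this bound also holds for the vote on the first-stage fits if $\beta_{\min}\ge r+\kappa\lambda$.
\end{enumerate}
\end{theorem}

The theorem of \citet{wang2025} corresponds to case (I) with $\delta=0$. They take a fixed $n\times p$ design $X$ and $Y=X\beta^*+\epsilon$, where the vector $\epsilon$ is sub-Gaussian with variance proxy $\sigma^2$. As in \citet{datta2017}, we scale $\Sigma^0=X^TX/n$ to have diagonal entries at most one. They assume $\|\Sigma^0_{S^c,S}(\Sigma^0_{S,S})^{-1}\|_\infty=1-\gamma_0<1$; put $\phi_0=\|(\Sigma^0_{S,S})^{-1}\|_\infty$. For a replicate $(Z,\widetilde Y)$ with $n$ rows and unit weights, their fidelity assumption implies that, for all $i,j$ and $u\le\varepsilon_0$,
\begin{equation}\label{eq:wsp}
\begin{split}
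\PP\bigl(|\tS_{ij}-\Sigma^0_{ij}|\ge u\bigr)&\le Ce^{-cnu^\nu/\zeta},\\
\PP\bigl(n^{-1}|Z_j^T\widetilde Y-X_j^TY|\ge u\bigr)&\le Ce^{-cns^{-2}u^\nu/\zeta}.
\end{split}
\end{equation}
The second line is the sum of their last three conditions, and $c$ may depend on $\nu$.

\begin{corollary}\label{cor:wsp}
In this setting, let $0<\lambda\le\varepsilon_0$ and $t=\min\{\varepsilon_0,\ \gamma_0/(8s\phi_0),\ \gamma_0\lambda/(24\|\beta^*\|_1)\}$. Then case (I) of Theorem~\ref{thm:main} applies with $r+\kappa\lambda\le5\phi_0\lambda$ and
\[
\E q\le Cp^2e^{-cnt^\nu/\zeta}+Cpe^{-cns^{-2}(\gamma_0\lambda)^\nu/\zeta}+2pe^{-cn\gamma_0^2\lambda^2/\sigma^2}.
\]
\end{corollary}

This gives all three of their conclusions, and the vote now fails with probability at most $2\E q$ for every $B$. With bounded coefficients and fixed constants, it suffices that
\[
\lambda\gg(\log p/n)^{1/2}+(s^{\max(\nu,2)}\log p/n)^{1/\nu}.
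\]
This is their rate for $\nu=2$, and it improves on their rate for $\nu<2$ as $s$ grows. For $\nu>2$ they write $s^2$ where summing $s$ entrywise errors gives $s^\nu$. The two forms agree if their constants are allowed to depend on $s$.

The main gain comes from case (R), in which $\delta$ need not shrink with $s$. We next obtain such a $\delta$ from the standard guarantee for a generator.

\begin{assumption}[Kullback--Leibler Accuracy]\label{as:kl}
Given $\mathcal D$, all synthetic rows are independent draws from a law $Q$ with $\KL(P\|Q)\le K$. Here $P$ is a centered law on $\R^d$ with covariance $\Gamma$, possibly singular, and
\begin{equation}\label{eq:subg}
(\E_P|u^Tw|^j)^{1/j}\le L\sqrt j\,\|u\|_\Gamma\qquad\text{for all }u\in\R^d,\ j\ge1 .
\end{equation}
\end{assumption}

No moment of $Q$ is assumed to exist. Suppose the forward process is the standard Ornstein--Uhlenbeck process on $[0,t_1]$, with marginals $P_t$, and the learned score is $\widehat s_t$. Under regularity conditions, \citet{song2021} show that one may take
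\[
K=\KL\bigl(P_{t_1}\|N(0,I)\bigr)+\int_0^{t_1}\E_{P_t}\|\widehat s_t-\nabla\log p_t\|_2^2\,dt .
\]

\begin{theorem}[Fidelity after Reweighting]\label{thm:kl}
There are constants $\Lambda,C,K_0>0$, depending only on $L$, with the following property. Suppose Assumption~\ref{as:kl} holds with $0<K\le K_0$, and let $m\ge C(d^6+d^2K^{-2})$. With probability at least $9/10$, the output of Algorithm~\ref{alg:filter} satisfies, for all $u,v\in\R^d$,
\begin{equation}\label{eq:repair}
|u^T(\tG-\Gamma)v|\le\sqrt{2K}\,\bigl\{\E_P(u^Tw)^2(v^Tw)^2\bigr\}^{1/2}+CK^{2/3}\|u\|_\Gamma\|v\|_\Gamma .
\end{equation}
On this event the first condition in \eqref{eq:fid} holds with $\delta=C\sqrt K\le1/2$.
\end{theorem}

One could instead apply Pinsker's inequality and a covariance estimator that is robust in total variation. In polynomial time this gives an error of order $\sqrt K\log(1/K)$ for Gaussian $P$ \citep{diakonikolas2019}, and of order $K^{1/2-c}$ for any fixed $c>0$ under \eqref{eq:subg} \citep{kothari2018,dhpt2025}. We remove these losses by treating only a fraction $O(K)$ of the rows as outliers. The resulting leading constant is optimal, by Theorem~\ref{thm:sharp}. In fixed dimension, optimal estimation over Hellinger neighborhoods goes back to \citet{beran1977}.

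From now on, reweighted replicates use the $m$ and $\Lambda$ of Theorem~\ref{thm:kl}.

\begin{corollary}\label{cor:kl}
Suppose Assumption~\ref{as:kl} holds with $0<K\le K_0$, and $\Gamma$ satisfies Assumption~\ref{as:design} in case (R). Suppose $\epsilon=y-x^T\beta^*$ has $\E_Px\epsilon=0$ and $\E_P\epsilon^2=\sigma^2>0$. There are $C_1,C_2$, depending only on $L$, such that Algorithm~\ref{alg:vote} with reweighting and $\lambda=C_1M\sigma\sqrt K$ has $\PP(\widehat S\ne S\mid\mathcal D)\le e^{-B/4}$ whenever
\[
\beta_{\min}\ge C_2M\sigma\sqrt K/\mu .
\]
\end{corollary}

This condition involves none of $p$, $s$, $\phi$ and $\chi$. Theorems~\ref{thm:main} and~\ref{thm:kl} also apply to a fixed design with $p>n$. There $P$ can be any centered law that satisfies \eqref{eq:subg} and has the empirical second moments, with $\eta=\|X^T\epsilon\|_\infty/n$ and $\omega=\delta\|\epsilon\|_2/\sqrt n$.

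The exact threshold is expressed through the standardized coefficients
\[
t_j=\frac{\beta_j^*}{\sigma\sqrt{(\Sigma^{-1})_{jj}}} .
\]
Their estimates are $\widetilde t_j=\bar\beta_j/\{\widetilde\sigma\,((\tS^{-1})_{jj})^{1/2}\}$, where $\bar\beta$ minimizes $\|a(\beta)\|_{\tG}$ and $\widetilde\sigma$ is the minimum.

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Consider the pairs $(P,Q)$ that satisfy Assumption~\ref{as:kl} with a fixed $L\ge1$, and for which $\Sigma\succ0$, $\E_P(\epsilon\mid x)=0$, $\E_P(\epsilon^2\mid x)=\sigma^2>0$ and $\min_{j\in S}|t_j|\ge\tau$. Let $p\ge2$.
\begin{enumerate}
\item[(a)] There is $C=C(L)$ such that, if $0<K\le K_0$ and $8K(1+CK^{1/6})\le\tau^2$, the majority vote of the sets $\{j:|\widetilde t_j|>\tau/2\}$ over $B$ reweighted replicates equals $S$ with probability at least $1-e^{-B/4}$.
\item[(b)] If $8K\ge\tau^2$, every procedure that depends only on $Q$ fails with probability at least $1/2$ for some such pair of Gaussian laws.
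\item[(c)] Let $(x^T,\epsilon)^T\sim N(0,I_d)$ under $P$, and let $\beta^*$ be any vector with $1\le s<p$. For all $K,\lambda>0$, $m,B\ge1$ and $\pi\in(0,1)$, there is a $Q$ with $\KL(P\|Q)\le K$ for which the unweighted lasso vote with threshold $\pi$ equals $S$ with probability at most $2e^{-\pi sK}/(1-\pi)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) place the threshold at $(1+o(1))\tau^2/8$ as $\tau\to0$, with no bound on the condition number of $\Sigma$. By part (c), the unmodified lasso vote needs $K=O(1/s)$, however strong the signal is. A change to the procedure is therefore necessary.

We finally turn to generators above the threshold. Fix $L\ge1$ and $M\ge2$. Let $\mathcal P$ be the class of centered laws satisfying \eqref{eq:subg} for which
\[
\E_Px\epsilon=0,\qquad \E_P\epsilon^2\le1,\qquad M^{-2}I\preceq\Sigma\preceq M^2I,\qquad |S|\le s,\qquad \beta_{\min}\ge\tau .
\]
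A procedure receives $Q$ and $n$ independent draws from $P$. Let $n^*(K)$ be the least $n$ for which some procedure recovers $S$ with probability at least $3/4$, for every $P\in\mathcal P$ and every $Q$ with $\KL(P\|Q)\le K$.

\begin{theorem}[Real Sample Size under Knowledge Transfer]\label{thm:transfer}
For each integer $k\ge1$ there are $c,C>0$, depending only on $k$, $L$ and $M$, such that the following holds for $p\ge4$, $1\le s\le p$ and $0<\tau\le c$.
\begin{enumerate}
\item[(a)] If $0<K\le c\,\tau^{2/(k+1)}$, then Algorithm~\ref{alg:transfer} shows that
\[
n^*(K)\le C\bigl\{\tau^{-2}\log p+s^{1-1/k}\tau^{-2/k}(\log p)^{1/k}\bigr\}.
\]
\item[(b)] If $K\ge C\tau^{2/k}$, then
\[
n^*(K)\ge c\bigl\{\tau^{-2}\log p+s^{1-1/k}\tau^{-2/k}\bigr\}.
\]
\end{enumerate}
\end{theorem}

For $C\tau^{2/k}\le K\le c\,\tau^{2/(k+1)}$, the bounds match up to constants if $k=1$, and up to a factor $(\log p)^{1/k}$ otherwise. Improving the generator within such an interval saves almost no data. When $s\tau^2$ is large, crossing into the next interval saves a power of $s\tau^2$.

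The corrections in Algorithm~\ref{alg:transfer} are a sample-split form of higher-order bias correction \citep{robins2008}. Minimax problems with a pilot of known accuracy were formulated by \citet{balakrishnan2023}. Exponents of the form $1-1/k$ occur in the estimators of explained variance of \citet{kong2018}, and \citet{lu2026} obtains matching bounds for a linear functional when $p$ is proportional to $n$. Our lower bound shares the idea of moment matching with those two papers. Its prior is chosen so that the data are exactly conditionally Gaussian, which gives the sharp exponent for every $k$.

All proofs are in the Appendix. In Theorem~\ref{thm:main}, case (I) uses the primal-dual witness of \citet{wainwright2009}, and case (R) adapts the contraction argument of \citet{zhang2013}.

\section{Examples}

The auto-regressive and block-diagonal designs simulated by \citet{wang2025} have correlation $0.9$. Their population eigenvalues are at least $1/19$ and $1/10$, so Corollary~\ref{cor:kl} applies to them for every support. For a design outside case (I), let $x_1,\ldots,x_{p-1},z,\epsilon$ be independent standard normal variables, and put
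\[
x_p=\frac1{2\sqrt s}\sum_{j\le s}x_j+\frac{\sqrt3}2z,\qquad y=\sum_{j\le s}x_j+\epsilon .
\]
The irrepresentable norm is $\sqrt s/2$, while $\Sigma\succeq I/2$. By Corollary~\ref{cor:kl}, the support is recovered for all $p>s$ once $K$ is below an absolute constant.

To illustrate Theorem~\ref{thm:transfer}, take $p=s^2$, $\tau=s^{-1/4}$ and $K=s^{-a}$, and let $s\to\infty$. The table gives $n^*(K)$ up to logarithmic factors. Its first entry comes from Corollary~\ref{cor:kl}.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$a$ & $(\frac12,\infty)$ & $(\frac14,\frac12)$ & $(\frac16,\frac14)$ & $(\frac18,\frac16)$ & $(\frac1{2k+2},\frac1{2k})$\\
\midrule
$n^*(K)$ & $0$ & $s^{1/2}$ & $s^{3/4}$ & $s^{5/6}$ & $s^{1-1/(2k)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}

The accuracy needed for selection from synthetic data alone is set by the weakest standardized coefficient. When real data must be added, sparsity enters the sample size only after the generator error reaches order $\tau$.

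Several questions remain. We take $K$ as given and do not show that a particular network attains it. Algorithm~\ref{alg:filter} runs in polynomial time, but its $d^6$ synthetic rows are impractical in large problems, and we report no experiments. The tuning parameters depend on problem constants, and their choice by an information criterion is not covered. Finally, a factor $(\log p)^{1/k}$ separates the bounds of Theorem~\ref{thm:transfer} when $k\ge2$.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:wsp}}

\subsection*{Model and notation}

Fix a faithful replicate and its reference matrix. Let $g(\beta)$ and $\widetilde g(\beta)$ be the first $p$ coordinates of $\Gamma a(\beta)$ and $\tG a(\beta)$. Put $G=\Sigma_{S^c,S}\Sigma_{S,S}^{-1}$ and $\widetilde G=\tS_{S^c,S}\tS_{S,S}^{-1}$. By polarization and scaling, the first condition in \eqref{eq:fid} is equivalent to
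\begin{equation}\label{eq:bil}
|u^T(\tG-\Gamma)v|\le\delta\|u\|_\Gamma\|v\|_\Gamma\qquad\text{for all }u,v .
\end{equation}
A vector $\hb$ solves the stage with unpenalized set $A$ if and only if
\begin{equation}\label{eq:kkt}
\widetilde g(\hb)=\lambda z,\qquad z_j=0\ \ (j\in A),\qquad z_j\in\partial|\hb_j|\ \ (j\notin A).
\end{equation}

\begin{lemma}\label{lem:proj}
Assume \eqref{eq:bil} with $\delta\le1/2$. Let $\Sigma_{T,T}\succ0$ and $u\in\R^d$. Among vectors supported in $T$, let $b$ and $\widetilde b$ be closest to $u$ in $\|\cdot\|_\Gamma$ and $\|\cdot\|_{\tG}$, respectively. Then $\|\widetilde b-b\|_\Gamma\le2\delta\|u-b\|_\Gamma$.
\end{lemma}

\underline{Proof}: Put $h=\widetilde b-b$. The normal equations give $h^T\tG(u-\widetilde b)=h^T\Gamma(u-b)=0$. Hence
\[
\tfrac12\|h\|_\Gamma^2\le h^T\tG h=h^T(\tG-\Gamma)(u-b)\le\delta\|h\|_\Gamma\|u-b\|_\Gamma .\qquad\blacksquare
\]

\subsection*{Step 1: The oracle fit}

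Let $\beta^o$ and $\ob$ be the least-squares fits on $S$ for $\Gamma$ and $\tG$. Since $\beta^o_S=\beta_S^*+\Sigma_{S,S}^{-1}g_S(\beta^*)$, we have $\|\beta^o-\beta^*\|_\infty\le\phi\eta$ and
\[
\|g_{S^c}(\beta^o)\|_\infty=\|g_{S^c}(\beta^*)-Gg_S(\beta^*)\|_\infty\le(1+\chi)\eta .
\]
Also $\|a(\beta^o)\|_\Gamma\le\|a(\beta^*)\|_\Gamma$, so Lemma~\ref{lem:proj} with $u=e_d$ gives $\|\ob-\beta^o\|_\Gamma\le2\omega$. For $j\notin S$, write
\[
\widetilde g_j(\ob)=g_j(\beta^o)+e_j^T(\tG-\Gamma)a(\beta^o)-e_j^T\tG(\ob-\beta^o).
\]
By \eqref{eq:bil}, the last two terms are at most $M\omega$ and $3M\omega$ in absolute value. Therefore
\begin{equation}\label{eq:oracle}
\|\ob-\beta^*\|_\infty\le r,\qquad \widetilde g_S(\ob)=0,\qquad \|\widetilde g_{S^c}(\ob)\|_\infty\le\lambda_0 .
\end{equation}
Under the condition of part (b), $\ob$ has the signs of $\beta^*$, and $|\ob_j|\ge2\theta$ for $j\in S$. Part (b) thus follows once we show that the last fit equals $\ob$.

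\subsection*{Step 2: Case (I)}

The rows of $G$ and $\widetilde G$ are the vectors $b$ and $\widetilde b$ of Lemma~\ref{lem:proj} for $T=S$ and $u=e_j$. Hence $\|\widetilde G-G\|_\infty\le2\delta M\sqrt{s/\mu}\le\gamma/2$. Moreover, $\|\tS_{S,S}^{-1}-\Sigma_{S,S}^{-1}\|_{\op}\le2\delta/\mu$ and $M\ge\sqrt\mu$, so
\[
\|\tS_{S,S}^{-1}\|_\infty\le\phi+2\delta\sqrt s/\mu\le\phi+1/(2\mu)<\kappa .
\]
Let $A\subseteq S$, and let $\hb$ solve the stage problem restricted to $S$. Then $\hb_S=\ob_S-\lambda\tS_{S,S}^{-1}z_S$ with $\|z_S\|_\infty\le1$, and
\[
\|\widetilde g_{S^c}(\hb)\|_\infty=\|\widetilde g_{S^c}(\ob)+\lambda\widetilde Gz_S\|_\infty\le\lambda_0+(1-\gamma/2)\lambda<\lambda .
\]
So $\hb$ satisfies \eqref{eq:kkt}. All minimizers have the same $\tG a(\beta)$, so the strict inequality forces them to vanish outside $S$. Since $\tS_{S,S}\succ0$, the minimizer is unique.

Taking $A=\emptyset$ proves part (a). Under the condition of part (b), it also gives $|\hb^1_j|>2\theta-\kappa\lambda=\theta$ on $S$, so $A_1=S$. For $A=S$ we have $z_S=0$. Every later stage therefore returns $\ob$.

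\subsection*{Step 3: Case (R)}

Consider a stage with unpenalized set $A$, and suppose that $D=A\triangle S$ has $|D|\le s$. This holds at the first stage. Put $T=A\cup S$, so that $|T|\le2s$. Let $h=\hb-\ob$ for any minimizer $\hb$. By \eqref{eq:kkt},
\[
h^T\tS h=\sum_jh_j\{\widetilde g_j(\ob)-\lambda z_j\}.
\]
By \eqref{eq:oracle}, the summand is zero on $A\cap S$ and at most $\lambda|h_j|$ on $D$. On $T^c$ we have $h_jz_j=|h_j|$, so the summand is at most $-\lambda|h_j|/2$. Thus
\[
h^T\tS h+\tfrac\lambda2\|h_{T^c}\|_1\le\lambda\|h_D\|_1 .
\]
It follows that $h$ lies in the cone of condition (R), and that $\frac\mu2\|h\|_2^2\le\lambda\sqrt{|D|}\,\|h\|_2$. Equivalently, $\|h\|_2^2\le\theta^2|D|/4$.

Let $A'$ be the next unpenalized set. Each $j\in A'\triangle S$ has $|h_j|\ge\theta$, because $\ob$ vanishes outside $S$ and has entries of size at least $2\theta$ on $S$. Hence $|A'\triangle S|\le|D|/4$. After $\lfloor\log_4s\rfloor+1$ stages the symmetric difference is empty, and $h=0$ at every later stage.

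\subsection*{Step 4: Aggregation}

The vote is correct when more than half of the replicates are faithful. The fraction of unfaithful replicates is an average of $B$ conditionally independent indicators with means at most $q$. Markov's and Hoeffding's inequalities give part (c). $\blacksquare$

\subsection*{Step 5: Proof of Corollary~\ref{cor:wsp}}

Put $\Delta=\tS-\Sigma^0$ and $G^0=\Sigma^0_{S^c,S}(\Sigma^0_{S,S})^{-1}$. Consider the event
\[
\max_{i,j}|\Delta_{ij}|\le t,\qquad n^{-1}\|Z^T\widetilde Y-X^TY\|_\infty\le\frac{\gamma_0\lambda}{24},\qquad n^{-1}\|X^T\epsilon\|_\infty\le\frac{\gamma_0\lambda}{24}.
\]
By \eqref{eq:wsp}, the sub-Gaussian tail bound and a union bound, its complement has at most the stated probability.

On this event $\|\Delta_{S,S}\|_\infty\le st\le1/(8\phi_0)$. A Neumann series gives $\|\tS_{S,S}^{-1}\|_\infty\le2\phi_0$, and by symmetry $\tS_{S,S}\succeq I/(2\phi_0)$. Next,
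\[
\|\widetilde G-G^0\|_\infty=\|(\Delta_{S^c,S}-G^0\Delta_{S,S})\tS_{S,S}^{-1}\|_\infty\le4st\phi_0\le\gamma_0/2 .
\]
Finally, $\widetilde g(\beta^*)=n^{-1}(Z^T\widetilde Y-X^TY)+n^{-1}X^T\epsilon-\Delta\beta^*$ has sup-norm at most $\gamma_0\lambda/8$. The replicate is therefore faithful with $\Gamma=\tG$, $\delta=\omega=0$, $M^2=1+t$ and
\[
\eta=\gamma_0\lambda/8,\qquad \gamma=1-\chi=\gamma_0/2,\qquad \phi=1/\mu=2\phi_0 .
\]
These values give $2\lambda_0/\gamma<\lambda$, $\kappa=4\phi_0$ and $r\le\phi_0\lambda$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:kl} and Corollary~\ref{cor:kl}}

\subsection*{Model and notation}

Constants depend only on $L$, and $K_0$ is taken sufficiently small. For forms of degree six, write $f_1\sos f_2$ if $f_2-f_1$ is a sum of squares. Admissible functionals preserve this order. The identity $b^3-a^3=(b-a)(a^2+ab+b^2)$ shows that
\begin{equation}\label{eq:mono}
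0\preceq\Gamma_1\preceq\Gamma_2\quad\Longrightarrow\quad\|v\|_{\Gamma_1}^6\sos\|v\|_{\Gamma_2}^6 .
\end{equation}
Since $\alpha_iw_iw_i^T\preceq m\tG$, the supremum in Algorithm~\ref{alg:filter} is finite.

We use Theorem~1.6 of \citet{dhpt2025} in degree six. It states that if $\xi$ is centered and $(\E|u^T\xi|^j)^{1/j}\le L\sqrt j\|u\|_2$ for all $u$ and $j\ge1$, then, for an absolute constant $C_0$,
\begin{equation}\label{eq:dhpt}
\E(u^T\xi)^6\sos C_0L^6\|u\|_2^6 .
\end{equation}
Under $P$ this applies to $\xi=(\Gamma^\dagger)^{1/2}w$, where $\Gamma^\dagger$ is the pseudoinverse. With $u=\Gamma^{1/2}v$, we have $\|u\|_2=\|v\|_\Gamma$ and, $P$-almost surely, $u^T\xi=v^Tw$.

\subsection*{Step 1: Splitting the generated law}

We truncate the density ratio, a familiar device for the Hellinger distance (see, e.g., \citealp{compton2026}). Let $f$ be the density with respect to $P$ of the absolutely continuous part of $Q$. Put $\bar f=\min(f,2)$ and $\varphi(t)=t-1-\log t\ge0$. Then
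\[
\E_P\varphi(f)+(1-\E_Pf)=\KL(P\|Q)\le K,
\]
and both terms on the left are nonnegative. By convexity, $(t-2)_+\le2\varphi(t)$. So $Q$ is the sum of $\bar fP$ and a nonnegative measure of mass $1-\E_Pf+\E_P(f-2)_+\le2K$.

For $t\le1$ we have $|t-1|\le\sqrt{2\varphi(t)}$, since $\varphi''\ge1$ there. For $t>1$ we have $t-1-\varphi(t)=\log t\le\sqrt{2\varphi(t)}$, since $e^z-1-z\ge z^2/2$ for $z\ge0$. Also $\varphi(\bar f)\le\varphi(f)$, and $\varphi\le1$ on $[1,2]$. H\"older's inequality now gives, for any function $\psi$,
\[
|\E_P(\bar f-1)\psi|\le\sqrt{2K}\,\|\psi\|_{L^2(P)}+K^{2/3}\|\psi\|_{L^3(P)} .
\]
Take $\psi=(u^Tw)(v^Tw)$ and use \eqref{eq:subg}. This shows that $\bar\Gamma=\E_P\bar fww^T$ satisfies \eqref{eq:repair} in place of $\tG$. In particular, $\pm(\bar\Gamma-\Gamma)\preceq C\sqrt K\,\Gamma$.

\subsection*{Step 2: The regular rows}

View each row as a draw from the two-component mixture of Step~1. Let $\mathcal R$ index the rows that come from $\bar fP$. Consider the three events $|\mathcal R^c|\le3Km$,
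\[
\Bigl\|\frac1m\sum_{i\in\mathcal R}\xi_i^{\otimes2}-\E_P\bar f\xi^{\otimes2}\Bigr\|_F\le K,\qquad
\Bigl\|\frac1m\sum_{i\in\mathcal R}\xi_i^{\otimes6}-\E_P\bar f\xi^{\otimes6}\Bigr\|_F\le1 .
\]
Minkowski's inequality gives $\E_P\|\xi\|_2^4\le Cd^2$ and $\E_P\|\xi\|_2^{12}\le Cd^6$. By Chebyshev's inequality, all three events hold except with probability
\[
\frac2{mK}+\frac{Cd^2}{mK^2}+\frac{Cd^6}m\le\frac1{10}.
\]
We work on their intersection. The second event shows that $\Gamma_{\mathcal R}=m^{-1}\sum_{i\in\mathcal R}w_iw_i^T$ satisfies $\pm(\Gamma_{\mathcal R}-\bar\Gamma)\preceq K\Gamma$. In the third, the difference is a symmetric $d^3\times d^3$ matrix of operator norm at most one. Evaluating its quadratic form at $u^{\otimes3}$ and using $\bar f\le2$ gives
\[
\frac1m\sum_{i\in\mathcal R}(u^T\xi_i)^6\sos2\E_P(u^T\xi)^6+\|u\|_2^6 .
\]
Put $\Lambda_0=2C_0L^6+1$ and $\Lambda=16\Lambda_0$. By \eqref{eq:dhpt},
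\begin{equation}\label{eq:cert}
\frac1m\sum_{i\in\mathcal R}(v^Tw_i)^6\sos\Lambda_0\|v\|_\Gamma^6 .
\end{equation}

\subsection*{Step 3: The regular rows lose little weight}

We claim that, throughout the algorithm,
\begin{equation}\label{eq:inv}
\sum_{i\in\mathcal R}(1-\alpha_i)\le\sum_{i\notin\mathcal R}(1-\alpha_i).
\end{equation}
This is true initially. Whenever it holds, its left side is at most $3Km$. H\"older's inequality and \eqref{eq:cert} then give
\begin{equation}\label{eq:lost}
\frac1m\sum_{i\in\mathcal R}(1-\alpha_i)(v^Tw_i)^2\le(3K)^{2/3}\Lambda_0^{1/3}\|v\|_\Gamma^2 .
\end{equation}
Hence $\tG\succeq\Gamma_{\mathcal R}-CK^{2/3}\Gamma\succeq\Gamma/2$. By \eqref{eq:mono} and \eqref{eq:cert}, every admissible functional satisfies $m^{-1}\sum_{i\in\mathcal R}\alpha_ic_i\le8\Lambda_0=\Lambda/2$. If an update occurs, then $V>\Lambda$, so $\sum_{i\notin\mathcal R}\alpha_ic_i>\sum_{i\in\mathcal R}\alpha_ic_i$. The update removes weight $\alpha_ic_i/c_{\max}$ from row $i$, and therefore preserves \eqref{eq:inv}.

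\subsection*{Step 4: Concluding the argument}

At termination the supremum is at most $2\Lambda$. Evaluation at a point $v$ with $\|v\|_{\tG}\le1$ is admissible. By homogeneity, $m^{-1}\sum_i\alpha_i(v^Tw_i)^6\le2\Lambda\|v\|_{\tG}^6$ for all $v$. H\"older's inequality yields
\[
\frac1m\sum_{i\notin\mathcal R}\alpha_i(v^Tw_i)^2\le(3K)^{2/3}(2\Lambda)^{1/3}\|v\|_{\tG}^2 .
\]
Thus $\tG\preceq\Gamma_{\mathcal R}+CK^{2/3}\tG$, which implies $\tG\preceq2\Gamma$. Together with \eqref{eq:lost}, this gives $\pm(\tG-\bar\Gamma)\preceq CK^{2/3}\Gamma$. Polarization and Step~1 prove \eqref{eq:repair}. The value of $\delta$ follows from \eqref{eq:subg}, after enlarging $C$.

For Corollary~\ref{cor:kl}, apply case (R) of Theorem~\ref{thm:main} with $q=1/10$, $\eta=0$, $\omega=\delta\sigma$ and $\lambda=9M\omega$. Then $r+2\kappa\lambda\le74M\omega/\mu$, and $2(1/2-q)^2>1/4$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp}}

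\subsection*{Step 1: Attaining the threshold (Part (a))}

Suppose a replicate satisfies \eqref{eq:repair}, and put $h=\bar\beta-\beta^*$. Since $\E_P(h^Tx)^2\epsilon^2=\sigma^2\|h\|_\Gamma^2$, the normal equations give
\[
(1-\delta)\|h\|_\Gamma^2\le h^T\tG h=h^T(\tG-\Gamma)a(\beta^*)\le(\sqrt{2K}+CK^{2/3})\,\sigma\|h\|_\Gamma .
\]
So $\|h\|_\Gamma\le\sigma\rho$, where $\rho=\sqrt{2K}(1+C'K^{1/6})$. By the Cauchy--Schwarz inequality, $|h_j|\le\sigma\rho\sqrt{(\Sigma^{-1})_{jj}}$.

The ratios $\widetilde\sigma^2/\sigma^2$ and $(\Sigma^{-1})_{jj}/(\tS^{-1})_{jj}$ both lie in $[1-\delta,1+\delta]$. Hence $\widetilde t_j=(t_j+\rho_j)/c_j$, with $|\rho_j|\le\rho$ and $|c_j-1|\le2\delta$. The replicate selects exactly $S$ if $2\rho<(1-2\delta)\tau$. This follows from the hypothesis of part (a) when its constant is large enough. Theorem~\ref{thm:kl} and Hoeffding's inequality finish the proof.

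\subsection*{Step 2: Impossibility (Part (b))}

Let $P_\beta$ be the model with coefficient vector $\beta$ and $(x^T,\epsilon)^T\sim N(0,I_d)$. It satisfies \eqref{eq:subg} with $L=1$, it has $t_j=\beta_j$, and $\KL(P_\beta\|P_{\beta'})=\|\beta-\beta'\|_2^2/2$. The models $P_{\tau e_1}$ and $P_{\tau e_1+\tau e_2}$ have different supports. Both are at divergence $\tau^2/8$ from $Q=P_{\tau e_1+\tau e_2/2}$, so a procedure given this $Q$ fails on one of them with probability at least $1/2$.

\subsection*{Step 3: The unweighted lasso (Part (c))}

If $m<\pi s$, take $Q=P$. For a continuously distributed design, the lasso is almost surely unique and has at most $m$ nonzero entries \citep{tibshirani2013}. Then $\sum_{j\in S}\widehat\Pi_j<\pi s$, and the vote misses a true variable.

If $m\ge\pi s$, fix $j\notin S$. Let $Q$ draw from $P$ with probability $e^{-K}$, and otherwise return $(x,y)=(Re_j,R)$. Then $\KL(P\|Q)\le K$. A replicate contains no planted row with probability $e^{-mK}\le e^{-\pi sK}$.

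Suppose it contains one and $\hb_j=0$. Let $(Z,Y)$ denote its other rows. The planted rows have residual $R$ at both $\hb$ and $0$, so comparing objectives gives $\|Y-Z\hb\|_2\le\|Y\|_2$. The optimality condition in coordinate $j$ then requires
\[
R^2\le m\lambda+\|Z_j\|_2\|Y\|_2 .
\]
The law of the right side does not depend on $R$. For large $R$, this inequality has probability at most $e^{-\pi sK}$. Hence $\E(1-\widehat\Pi_j)\le2e^{-\pi sK}$, and Markov's inequality gives $\PP(\widehat\Pi_j\le\pi)\le2e^{-\pi sK}/(1-\pi)$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:transfer}}

Constants now depend only on $k$, $L$ and $M$. Steps 1 and 2 prove part (a), and Steps 3 to 5 prove part (b).

\begin{lemma}\label{lem:thr}
Let $T=\{j:|\beta_j^*+f_j+z_j|>\tau/2\}$, where $\|z\|_\infty\le\tau/4$. Then $\|\beta^*_{T^c}\|_2\le4\|f\|_2$ and $|T\triangle S|\le16\|f\|_2^2/\tau^2$.
\end{lemma}

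\underline{Proof}: For $j\in S\setminus T$ we have $|f_j|\ge|\beta_j^*|-3\tau/4\ge|\beta_j^*|/4\ge\tau/4$. For $j\in T\setminus S$ we have $|f_j|>\tau/4$. Summing squares gives both bounds. $\blacksquare$

\subsection*{Step 1: The bias}

Condition on a replicate satisfying the conclusion of Theorem~\ref{thm:kl}, and put $\rho=2M^4\delta$. By Lemma~\ref{lem:proj} and the eigenvalue bounds,
\[
\|\bar\beta-\beta^*\|_2\le\rho,\qquad \|I-\tS_{T,T}^{-1}\Sigma_{T,T}\|_{\op}\le\rho\quad\text{for every }T .
\]
Let $\rho_1=(5+8M^2)\rho$, a constant multiple of $\sqrt K$. For small $c$, the hypothesis of part (a) gives $\rho_1\le1/4$ and $\rho_1^{k+1}<\tau/4$.

We show by induction that, on an event described in Step~2, each $T_i$ has the form in Lemma~\ref{lem:thr} with $\|f\|_2\le\rho_1^{i+1}$. The lemma then gives $T_k=S$. For $i=0$, take $f=\bar\beta-\beta^*$ and $z=0$.

In round $i$, the induction hypothesis and the lemma show that $T=T_{i-1}$ satisfies
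\begin{equation}\label{eq:T}
\|\beta^*_{T^c}\|_2\le4\rho_1^i,\qquad |T|\le s+\tau^{-2}.
\end{equation}
Define noiseless iterates by $b_0^\circ=b_0$ and $b_l^\circ=b_{l-1}^\circ+H_l\Sigma(\beta^*-b_{l-1}^\circ)$. Let $\beta(T)$ be the population least-squares fit on $T$. Its optimality gives $\|\beta(T)-\beta^*\|_2\le M^2\|\beta^*_{T^c}\|_2$, and so
\[
\|b_0-\beta(T)\|_2\le\rho+(1+M^2)\|\beta^*_{T^c}\|_2 .
\]
Each of the first $k-1$ steps multiplies the difference from $\beta(T)$ by $I-\tS_{T,T}^{-1}\Sigma_{T,T}$. The last step multiplies the difference from $\beta^*$ by $I-\tS^{-1}\Sigma$. Hence $f=b_k^\circ-\beta^*$ satisfies
\[
\|f\|_2\le\rho\bigl\{\rho^k+(1+2M^2)\|\beta^*_{T^c}\|_2\bigr\}\le(5+8M^2)\rho\,\rho_1^i=\rho_1^{i+1}.
\]

\subsection*{Step 2: The noise}

It remains to show that $z=b_k-b_k^\circ$ has $\|z\|_\infty\le\tau/4$. Put
\[
\zeta_l=N^{-1}X_l^T(Y_l-X_lb_{l-1})-\Sigma(\beta^*-b_{l-1}),\qquad R_l=1+\|b_l-\beta^*\|_2 .
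\]
Then $z=\sum_{l=1}^kJ_l\zeta_l$, where $J_l=(I-H_k\Sigma)\cdots(I-H_{l+1}\Sigma)H_l$. These matrices are determined before the round begins, and their operator norms are at most $C$. Also $R_0\le3$.

Condition on the folds used before $(X_l,Y_l)$. For a fixed unit vector $u$, the variable $u^T\zeta_l$ is a centered average of $N$ independent copies of $(u^Tx)(y-x^Tb_{l-1})$. By \eqref{eq:subg}, this product has sub-exponential norm at most $CR_{l-1}$. Suppose $N\ge\log p$. Bernstein's inequality with a union bound, and Markov's inequality, respectively, give
\[
\|J_l\zeta_l\|_\infty\le CR_{l-1}\sqrt{\frac{\log p}N},\qquad \|(\zeta_l)_T\|_2\le CR_{l-1}\sqrt{\frac{|T|}N}.
\]
For large $C$, each bound fails with probability at most $1/(20k^2)$. So both hold for all $k^2$ folds with probability at least $9/10$.

For $l<k$, the second bound gives $R_l^2\le C(1+|T|/N)R_{l-1}^2$. The first then yields
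\[
\|z\|_\infty^2\le C\Bigl(1+\frac{|T|}N\Bigr)^{k-1}\frac{\log p}N .
\]
Put $n_0=\tau^{-2}\log p$ and $D=1+s/n_0$, and take $N=\lceil C'n_0D^{1-1/k}\rceil$ with $C'\ge1$. By \eqref{eq:T}, $|T|\le n_0D$, so $1+|T|/N\le2D^{1/k}$. Hence $\|z\|_\infty^2\le2^{k-1}C\tau^2/C'\le\tau^2/16$ for large $C'$. This completes the induction.

The algorithm succeeds with probability at least $4/5$ and uses $k^2N$ real observations. Since $n_0D^{1-1/k}\le n_0+s^{1-1/k}n_0^{1/k}$, part (a) follows.

\subsection*{Step 3: The logarithmic lower bound}

Use the Gaussian models $P_\beta$ from the proof of Theorem~\ref{thm:sharp}, and let $Q=P_0$. The $p$ laws $P_{\tau e_j}$ belong to $\mathcal P$ and are at divergence $\tau^2/2\le K$ from $Q$. By Fano's inequality, the largest error probability is at least $1-(n\tau^2/2+\log2)/\log p$. This exceeds $1/4$ when $n<\frac12\tau^{-2}\log p$.

This proves part (b) if $k=1$ or $s\tau^2\le1$. From now on assume $k\ge2$, $s\tau^2>1$ and $1\le n\le c_1s^{1-1/k}\tau^{-2/k}$, for a small constant $c_1$. Put $s'=s-1$. Then $s'\ge s/2$ and $n\le s'$.

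\subsection*{Step 4: Two families near one generator}

Let $\varepsilon=\tau^{1/k}$, which we may assume is at most $k^{-2}$. Sums and products over $l$ run from $1$ to $k-1$. Define
\begin{equation}\label{eq:F}
F(t)=\frac\tau2\Bigl\{1-\frac{(1-t)^{k-1}}{\prod_l(1+l\varepsilon t)}\Bigr\}.
\end{equation}
Since $F(0)=0$, the function $F(t)/t$ is a proper rational function with simple poles. Partial fractions give
\[
F(t)=\sum_l\frac{a_l\,t}{1+l\varepsilon t},\qquad a_l=\frac{\tau\,(1+l\varepsilon)^{k-1}}{2\,\varepsilon^{k-2}\prod_{i\ne l}(l-i)},\qquad |a_l|\le2^{k-2}\varepsilon^2 .
\]
For $U=(u_1,\ldots,u_{k-1})$ with $u_l\in\R^{s'}$, put
\[
\Omega_U=I+\sum_ll\varepsilon\,u_lu_l^T,\qquad v=\sum_l|a_l|^{1/2}u_l,\qquad v'=\sum_l\operatorname{sign}(a_l)|a_l|^{1/2}u_l .
\]
Split the predictors into a block $x\in\R^{s'}$, a single variable $x_0$, and $p-s$ others. The others are standard normal and independent of everything else in all our models, so we omit them. Under $P_{U,\pm}$, let
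\[
x\sim N(0,\Omega_U^{-1}),\qquad x_0=v^Tx+\xi_0,\qquad y'=\pm v'^Tx+\xi_1,\qquad y=y'+2\cdot\mathbf 1^Tx .
\]
Here $(\xi_0,\xi_1)$ is a centered Gaussian pair, independent of $x$, with unit variances and covariance $\varrho_+=0$ or $\varrho_-=\tau$. Under $Q$, let $(x,x_0,y')$ be standard normal, and define $y$ in the same way.

Call $U$ good if $\max_l\|u_l\|_2^2\le25k$. For good $U$, the quantities $\|v\|_2$, $\|v'\|_2$ and $\|\Omega_U^{-1}-I\|_F$ are at most $C\varepsilon$. The covariance of $(x,x_0,y')$ is therefore $I+\Delta$ with $\|\Delta\|_F\le C\varepsilon$, which is at most $1/2$ for small $\tau$. The eigenvalue condition of $\mathcal P$ follows. If the constant in part (b) is large enough, we also have
\[
\KL(P_{U,\pm}\|Q)=\tfrac12\{\operatorname{tr}\Delta-\log\det(I+\Delta)\}\le\|\Delta\|_F^2\le K .
\]
The regression of $y$ on $(x,x_0)$ has residual variance $1-\varrho_\pm^2$. Its coefficients on $x$ are $2\cdot\mathbf 1\pm v'-\varrho_\pm v$, all at least one for small $\tau$. Its coefficient on $x_0$ is $\varrho_\pm$. Thus both laws belong to $\mathcal P$, and $x_0$ is in the support under $P_{U,-}$ but not under $P_{U,+}$.

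\subsection*{Step 5: The families cannot be distinguished}

Under either sign, give $U$ the prior with density proportional to
\[
\det(\Omega_U)^{-n/2}\exp\Bigl(-\frac{s'}2\sum_l\|u_l\|_2^2\Bigr).
\]
It is proper because $\det\Omega_U\ge1$. Let $X$ be the $n\times s'$ matrix of observations of $x$, and put $W=XX^T/s'$. The determinant in the prior cancels the one in the likelihood. The joint density of $(U,X)$ is therefore proportional to
\[
\exp\Bigl\{-\tfrac12\|X\|_F^2-\tfrac12\sum_lu_l^T(s'I+l\varepsilon X^TX)u_l\Bigr\}.
\]
Given $X$, the vectors $u_l$ are thus independent with laws $N(0,(s'I+l\varepsilon X^TX)^{-1})$. In particular $\E\|u_l\|_2^2\le1$, so $U$ is good with probability at least $0.96$.

The marginal law of $X$ is the same under both signs. Relative to the standard Gaussian law, its density is proportional to $\prod_l\det(I+l\varepsilon W)^{-1/2}$. This product lies between $\exp(-\frac12\operatorname{tr}W)$ and $1$. By Jensen's inequality its Gaussian mean is at least $e^{-n/2}$, so the density is at most $e^{n/2}$.

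The singular values of a standard Gaussian $n\times s'$ matrix lie within $\sqrt n+t$ of $\sqrt{s'}$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary~5.35]{vershynin2012}. Take $t=3\sqrt n$. Under our marginal, with probability at least $1-2e^{-4n}\ge0.96$,
\begin{equation}\label{eq:W}
\|W-I\|_{\op}\le24\sqrt{n/s'} .
\end{equation}

Given $X$, the vectors $Xu_l$ are independent with laws $N(0,W(I+l\varepsilon W)^{-1})$. The $2n$ observations of $(x_0,y')$ are then centered Gaussian, with covariance $V_\pm\succeq(1-\tau)I\succeq I/2$. The diagonal blocks of $V_+$ and $V_-$ coincide. Their off-diagonal blocks are $F(W)$ and $\tau I-F(W)$. By \eqref{eq:F}, these differ by
\[
-\tau(I-W)^{k-1}\prod_l(I+l\varepsilon W)^{-1}.
\]
The sum of the two Kullback--Leibler divergences between the conditional laws is
\[
\tfrac12\operatorname{tr}\{V_-^{-1}(V_+-V_-)V_+^{-1}(V_+-V_-)\}\le2\|V_+-V_-\|_F^2 .
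\]
On \eqref{eq:W}, this is at most $4\tau^2n(576n/s')^{k-1}$, which is at most $0.02$ for small $c_1$. By Pinsker's inequality, the conditional total variation distance is at most $0.1$. The distance between the two mixture laws of the data is therefore at most $0.14$.

The generator $Q$ is the same throughout. Any rule that decides whether $x_0$ is in the support has average error at least $0.43$ over the two mixtures. Values of $U$ that are not good account for at most $0.04$ of this. Hence some $P_{U,\pm}$ with good $U$ gives an error probability above $1/4$. Together with Step~3, this proves part (b). $\blacksquare$

\end{document}
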